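\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

\title[Fault Estimators for Unknown Nonlinear Systems]{Fault Estimators for Unknown Smooth Nonlinear Systems:\\ A Probing-Based Ultra-Local Model Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper shows that time-varying actuator and sensor faults can be reconstructed, up to an additive constant, without a plant model and without fault-free data. The plant is time-invariant, input-affine and sufficiently smooth, and its trajectory is bounded. It satisfies two rank conditions of known depth: strong accessibility, and observability of the fault once the dynamics is augmented with a chain of integrators. Its equations are unknown. We add a probing input of arbitrarily small amplitude and use a truncated Chen--Fliess series as the ultra-local model. Two least-squares problems then give the derivative of the fault, with an error that is H\"older in the noise level and the fault model mismatch. Under additional smoothness, a quantitative Sard theorem shows that any admissible model consistent with the data recovers the fault with an error bound that is uniform over an infinite horizon. When a strongly observable linear part is known, the same results separate a state-dependent fault from a sufficiently smooth disturbance in the same channel. Finally, for scalar plants $y^{(n)}=\eta+b\,(u+f)$ on a fixed horizon, we determine the minimax error over all deterministic probing and estimation strategies. If the dynamics and the fault have $k$ bounded derivatives, the probe has small amplitude $a$, and the noise level is $N$, this error is of order $\min\{1,a^{-1}N^{(k-n)/(k+n)}\}$ for $k>n$. For $k\le n$ it does not tend to zero with $N$.
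\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A fault estimator compares what a machine does with what a healthy machine would do. Any error in the description of the healthy machine may therefore be reported as a fault. This is most serious when the error and the fault enter the same equation, since only their sum affects the measurements.

Ghanipoor, Murguia, Mohajerin Esfahani and van de Wouw \cite{source} estimate faults by augmenting a Lipschitz plant with an ultra-local fault model, that is, a chain of integrators. They reduce the effect of uncertainty by learning it in a fault-free time window, and they note that the learned model can be trusted near the training trajectories. A fault, however, may move the plant away from those trajectories. They also list a common channel for fault and disturbance as an open problem. Both difficulties raise the same question: \emph{can one record of a faulty plant reveal which part of its behavior is a function of the state and which part is a function of time?} We show that it can, under two classical rank conditions and enough smoothness, if a small probing signal may be added to the input.

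\emph{Existing Literature:} Three lines of work are relevant.

\emph{1)} Known Models: Observer designs \cite{source,corless} and algebraic designs \cite{easy} start from a model of the plant. In \cite{ploeg}, an additive and a multiplicative fault with a common entry are separated by regression. The regressor is known and the faults are piecewise constant. Auxiliary input design \cite{campbell} uses probing to distinguish between given models.

\emph{2)} Unknown Models: Learning-based methods such as \cite{ibrahim} rely on training data. Gleizer \cite{gleizer} identifies a plant together with its faults without nominal data. This is the closest work in aim, and it concerns linear discrete-time systems. In model-free control \cite{mfc}, the ultra-local model collects unknown dynamics and external signals in one term, which is estimated as a whole.

\emph{3)} Rich Inputs: Several of our tools come from this area. Iterated-integral expansions are due to Chen and Fliess \cite{chen,fliess}, and regression on them is used for identification in \cite{gray}. Single inputs that distinguish between analytic systems are studied in \cite{sussmann,sontag}, and recently in \cite{boulle} for systems built from a known dictionary. High-frequency injection provides Lie derivatives of the output as virtual measurements \cite{combes}. That a rough signal isolates the effect of Lie brackets is the idea behind Norris' lemma \cite{norris,hairer}.

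To our knowledge, no earlier result recovers a time-varying fault of a partially measured nonlinear plant that is unknown in the nonparametric sense. The mechanism is as follows. The free motion of a strongly accessible plant points in a direction that the input can also generate through Lie brackets. If the plant is time-invariant, the effect of its free motion on the output can therefore be predicted from its response to the probe. What this prediction misses is due to the variation of the fault. The contributions are the following.

\begin{enumerate}[label=(\alph*)]
\item \textbf{\emph{Estimation without a Model:}} For smooth time-invariant plants with bounded trajectories that satisfy the two rank conditions, we give an explicit estimator of the increments of actuator and sensor faults. It uses neither the plant equations nor healthy data. Without noise, one fixed probe gives exact recovery of polynomial or sufficiently smooth faults (Theorem~\ref{thm:main}, parts 1 and 3). With a known strongly observable linear part, this also solves the common-channel problem of \cite{source}, up to a constant, when one term depends on the state and the other depends smoothly on time (Remark~\ref{rem:channel}).
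\item \textbf{\emph{No Accumulation of Error:}} The probe gives only local information, so one might expect the error to grow with the time since the fault was last known. For sufficiently smooth plants this growth can be avoided. Every admissible model that fits the data has an error bound independent of time, and the trajectory need not return to its starting region (Theorem~\ref{thm:main}, part 2).
\item \textbf{\emph{Sharp Limits:}} For scalar plants in normal form of order $n$, robust separation by a small probe is possible exactly when both the dynamics and the fault have more than $n$ bounded derivatives. The explicit estimator then attains the minimax order in both the noise level and the probe amplitude (Theorem~\ref{thm:sharp}).
\end{enumerate}

Section~\ref{sec:problem} states the problem and the estimator, and Section~\ref{sec:design} gives the results. Section~\ref{sec:example} treats two examples and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

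\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\partial_x\varphi$ for a Jacobian, and $(x,y)$ for a stacked column vector. A vector field $X$ acts on functions as a directional derivative, and $\ad_XZ=XZ-ZX$. A word is a finite string $w=i_1\cdots i_k$ of letters from $\{0,\dots,l\}$. Its length is $|w|=k$, and $\#w$ is the number of its nonzero letters. The norm of $W^{n,\infty}$ is the largest essential supremum of the derivatives of order at most $n$. The constant $C$ may change from line to line. It depends only on the fixed data in the assumptions and on the order $K$. It never depends on the particular plant, on time, or on $a,h,N,M$.

\section{Problem Formulation}\label{sec:problem}
Consider, on a finite or infinite time interval starting at $0$, the plant
\begin{equation}\label{eq:plant}
\left\{\begin{aligned}
\dot x&=F(x)+G(x)u+P(x)f(t)+\omega(t),\\
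y&=H(x)+Df(t)+\nu(t).
\end{aligned}\right.
\end{equation}
The input $u\in\R^l$ and the output $y\in\R^m$ are known, and so is the matrix $D$. The state $x\in\R^n$, the fault $f\in\R^{n_f}$, and the measurable perturbations $\omega$ and $\nu$ are unknown. The maps $F,G,P,H$ and the dimension $n$ are also unknown.

\begin{assum}[\textbf{Regularity}]\label{as:reg}
There are known integers $\bar n$, $s$, $r\ge2$ and known constants $R_0,R\ge1$, $M\in[0,R]$, $N\ge0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item We have $n\le\bar n$, and $x(t)$ stays in $[-R_0,R_0]^n$.
\item The maps $F,G,P,H$ are $\mathcal C^s$. On this cube, their partial derivatives of order at most $s$ are bounded by $R$.
\item The fault satisfies $\|f^{(j)}\|\le R$ for $j<r$, and $f^{(r-1)}$ is Lipschitz with $\|f^{(r)}\|\le M$.
\item The perturbations satisfy $\|\omega\|\le N$ and $\|\nu\|\le N$.
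\end{enumerate}
\end{assum}

A constant fault can be absorbed in $F$ and $H$, so at most the increments of $f$ can be determined. We fix a reference time $t_0>0$ and define the error of an estimate $\hat f$ as
\[
e_f(t):=\hat f(t)-\big(f(t)-f(t_0)\big),\qquad t\ge t_0 .
\]
If the plant is healthy at the single instant $t_0$, this is the usual fault estimation error.

\begin{prob}[\textbf{Fault Reconstruction without a Model}]
Given $a>0$, find a probing signal of amplitude at most $a$ and a causal estimator, both independent of $F,G,P,H$, with the following properties.\\
\textbf{\emph{1) Robustness:}} $e_f$ is small when the perturbations are small.\\
\textbf{\emph{2) No Drift:}} The bound on $e_f(t)$ does not depend on $t$.\\
\textbf{\emph{3) Exactness:}} $e_f=0$ when the perturbations vanish.
\end{prob}

\subsection{Augmented Dynamics}
As in \cite{source}, let $\zeta_j=f^{(j-1)}$, $\zeta=(\zeta_1,\dots,\zeta_r)$ and $z=(x,\zeta)$. With $G_i$ the columns of $G$, define
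\[
X_0=(F+P\zeta_1)\cdot\partial_x+\sum_{j<r}\zeta_{j+1}\cdot\partial_{\zeta_j},\qquad
X_i=G_i\cdot\partial_x\quad(1\le i\le l),\qquad Y=H+D\zeta_1 .
\]
For a word $w=i_1\cdots i_k$, the \emph{Chen--Fliess coefficient} is the function $c_w:=X_{i_1}\cdots X_{i_k}Y$ of $z$. It is of class $\mathcal C^{s-|w|}$, and it does not depend on $\zeta_j$ for $j>|w|+1$. With $u_0\equiv1$, define the iterated integrals
\[
I_\emptyset(t,\tau)=1,\qquad I_{wi}(t,\tau)=\int_t^\tau u_i(\tau')\,I_w(t,\tau')\,d\tau' .
\]
Our ultra-local model of order $K$ on a window of length $h$ is
\begin{equation}\label{eq:ulm}
y(\tau)\approx\sum_{|w|<K}c_w(z(t))\,I_w(t,\tau),\qquad t-h\le\tau\le t .
\end{equation}
For $u=0$, this is a Taylor polynomial in time.

\subsection{Structural Assumptions}
Fix integers $q_1\ge1$ and $q_2\ge0$, let $q=q_1+q_2\le s$, and let $\cc=(c_w)_{|w|\le q}$. Fix a list of Lie brackets of the form
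\[
\ad_{X_{j_1}}\cdots\ad_{X_{j_k}}X_i,\qquad i\ge1,\quad 0\le k<q_1 .
\]
These brackets have no $\zeta$-component, because the $\zeta$-component of each $X_j$ is independent of $x$. Let $\mathcal B(z)$ be the matrix whose columns are their $x$-components. Finally, fix matrices $\Gamma_w$ and define the virtual output
\[
\Omega:=\sum_{|w|\le q_2}\Gamma_wc_w\in\R^{n_\Omega}.
\]
Each bracket is an integer combination of products of at most $q_1$ of the $X_j$. Hence there are linear maps $Q$ and $\psi$, the same for all plants, such that
\begin{equation}\label{eq:Q}
\partial_x\Omega\;\mathcal B=Q(\cc),\qquad X_0\Omega=\psi(\cc).
\end{equation}

The next assumption says that we know where the fault acts.

\begin{assum}[\textbf{Known Fault Signature}]\label{as:sig}
There is a known affine map $\Lambda$ with $\partial_\zeta\Omega=\Lambda(\cc)$.
\end{assum}

\begin{assum}[\textbf{Rank Conditions}]\label{as:rank}
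At every point $z(t)$ of the trajectory:
\begin{enumerate}[label=(\alph*)]
\item $\mathcal B\mathcal B^\top\succeq R^{-2}I$;
\item $\|\delta_1\|\le R\,\|\partial_x\Omega\,\xi+\partial_\zeta\Omega\,\delta\|$ for all $\xi\in\R^n$ and $\delta=(\delta_1,\dots,\delta_r)\in\R^{rn_f}$.
\end{enumerate}
\end{assum}

Part (a) is a uniform version of the strong accessibility rank condition \cite{sj}. Part (b) is the observability rank condition \cite{hk} for the component $\zeta_1=f$ of the augmented state. It is the condition one would impose if the model were known. The following lemma gives the two main cases.

\begin{lem}[\textbf{Plant Classes}]\label{lem:classes}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \emph{Actuator and sensor faults.} Let $P=GB$ with $B$ known, and let $\Omega=(c_w)_{|w|\le q_2}$. Then Assumption~\ref{as:sig} holds for all $F,G,H$, and $\Lambda$ is determined by $B$ and $D$.
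\item \emph{Known linear part.} Let
\begin{equation}\label{eq:grey}
\dot x=Ax+B_uu+Sp+\omega,\qquad y=C_yx+D_pp+\nu,\qquad p=\eta(x)+Ef(t),
\end{equation}
where the matrices are known and $\eta$ is unknown, with known bounds on its derivatives. Suppose that $E$ has full column rank, and that so does
$\left[\begin{smallmatrix}A-\lambda I&S\\ C_y&D_p\end{smallmatrix}\right]$ for every $\lambda\in\mathbb C$. Then, for suitable $q_2$ and $R$, we may take $\Omega=(x,p)$, and Assumptions~\ref{as:sig} and~\ref{as:rank}(b) hold. If also $\operatorname{im}S\subseteq\operatorname{im}B_u$ and $(A,B_u)$ is controllable, then Assumption~\ref{as:rank}(a) holds with $q_1=n$.
\end{enumerate}
\end{lem}
\emph{\textbf{Proof}}: See Appendix~\ref{ap:classes}.\hfill$\blacksquare$

For example, suppose that the unknown plant in (i) happens to be linear, controllable and observable, and that the system matrix from $f$ to $y$ has full column rank at $\lambda=0$. By the Hautus test the augmented system is observable. Assumption~\ref{as:rank} then holds for some $R$, with $q_1=n$ and $q_2=n+rn_f-1$. Thus unstable zeros are allowed.

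\subsection{Fault Estimator}
Choose $K>q$, a window length $h\le t_0$ and a weight $\eps>0$. The estimator fits the model \eqref{eq:ulm}, solves a regularized linear system, and integrates:
\begin{subequations}\label{eq:est}
\begin{align}
(\hat c_w(t))_{|w|<K}&=\argmin_{(e_w)}\int_{t-h}^t\Big\|y(\tau)-\sum_{|w|<K}e_wI_w(t,\tau)\Big\|^2d\tau,\label{eq:est1}\\
(\hat\lambda(t),\hat\delta(t))&=\argmin_{\lambda,\delta}\ \big\|\psi(\hat\cc(t))-Q(\hat\cc(t))\lambda-\Lambda(\hat\cc(t))\delta\big\|^2+\eps^2\|(\lambda,\delta)\|^2,\label{eq:est2}\\
\hat f(t)&=\int_{t_0}^t\hat\delta_1(\tau)\,d\tau .\label{eq:est3}
\end{align}
\end{subequations}
None of $F,G,P,H,n$ appears in \eqref{eq:est}.

We also use a second estimator. An \emph{explanation} of the data on $[0,t]$ is a plant \eqref{eq:plant}, together with signals $x,f,\omega,\nu$, that reproduces $(u,y)$ and satisfies Assumptions~\ref{as:reg}--\ref{as:rank} on $[0,t]$. All explanations share the known constants, the list of brackets, $D$, $\Gamma_w$ and $\Lambda$. Their state dimensions may differ. At time $t$, a \emph{consistent estimator} selects any explanation and reports its increment $f(t)-f(t_0)$. The true plant is an explanation, so a selection always exists.

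\section{Fault Estimator Design}\label{sec:design}
We first estimate the coefficients, then pass from the coefficients to $\dot f$, and then control the error over long horizons.

\subsection{Probing Input}
For a bounded measurable $W:[0,1]\to\R^l$, put $W_0\equiv1$, $J_\emptyset[W]=1$ and $J_{wi}[W](\sigma)=\int_0^\sigma W_iJ_w[W]$.

\begin{lem}[\textbf{Probing Pattern}]\label{lem:pattern}
For all $l$ and $K$, there are a constant $\kappa>0$ and a smooth $1$-periodic function $\pi:\R\to\R^l$, $\|\pi\|\le1$, with the following property. If $\|W(\sigma)-\pi(\phi-2\sigma)\|\le\kappa$ on $[0,1]$ for some $\phi\in\R$, then
\[
\Big\|\sum_{|w|<K}e_wJ_w[W]\Big\|_{\mathcal L_2(0,1)}\ge\kappa\|e\|\qquad\text{for all real vectors }e=(e_w).
\]
\end{lem}
\emph{\textbf{Proof}}: See Appendix~\ref{ap:pattern}.\hfill$\blacksquare$

\begin{defn}[\textbf{Probing Input}]
Let $a,h\in(0,1]$. An input is $(a,h)$-probing if
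\[
u(t)=v(t)+a\,\pi(2t/h),
\]
where $v$ is measurable, $\|v\|\le R$, and $\|v(t)-v(\tau)\|\le\kappa a$ whenever $|t-\tau|\le h$.
\end{defn}

For small $h$, any Lipschitz nominal input $v$ bounded by $R$ qualifies, whether or not it is generated by feedback. Let $\Delta(t)$ be the supremum over $[t-h,t]$ of the norm of the difference between the two sides of \eqref{eq:ulm}.

\begin{prop}[\textbf{Coefficient Estimation}]\label{prop:coef}
Let $u$ be $(a,h)$-probing and let $t\ge h$.
\begin{enumerate}[label=(\roman*)]
\item Problem \eqref{eq:est1} has a unique solution, and
$\|\hat c_w(t)-c_w(z(t))\|\le Ca^{-|w|}h^{-|w|}\Delta(t)$. If $v=0$, then $a^{-|w|}$ may be replaced by $a^{-\#w}$.
\item Under Assumption~\ref{as:reg} with $s\ge K$, we have $\Delta(t)\le C(N+Mh^r+h^K)$.
\end{enumerate}
\end{prop}
\emph{\textbf{Proof}}: See Appendix~\ref{ap:coef}.\hfill$\blacksquare$

\subsection{Rate of Change of the Fault}
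By Assumption~\ref{as:rank}(a), the drift can be written as $F+P\zeta_1=\mathcal B\lambda^\star$ with $\|\lambda^\star\|\le C$. Let $\delta^\star=(\zeta_2,\dots,\zeta_r,0)$, so that $\delta_1^\star=\dot f$. The definition of $X_0$ gives $X_0\Omega=\partial_x\Omega\,\mathcal B\lambda^\star+\partial_\zeta\Omega\,\delta^\star$. By \eqref{eq:Q} and Assumption~\ref{as:sig}, this reads
\begin{equation}\label{eq:key}
\psi(\cc)=Q(\cc)\lambda^\star+\Lambda(\cc)\delta^\star .
\end{equation}
The plant enters the matrices and the left side of \eqref{eq:key} only through $\cc$. This linear system may have many solutions, and its rank may vary with time. Nevertheless, it determines $\delta_1^\star$ in a stable way.

\begin{prop}[\textbf{Fault Rate}]\label{prop:rate}
Let Assumptions~\ref{as:reg}--\ref{as:rank} hold. Suppose that $\|\hat c_w(t)-c_w(z(t))\|\le C_1\eps$ for each word that occurs in $\psi$, $Q$ or $\Lambda$. Then the solution of \eqref{eq:est2} satisfies $\|\hat\delta_1(t)-\dot f(t)\|\le C\eps$, where $C$ also depends on $C_1$.
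\end{prop}
\emph{\textbf{Proof}}: See Appendix~\ref{ap:rate}.\hfill$\blacksquare$

\subsection{Absence of Drift}
Integrating Proposition~\ref{prop:rate} gives a bound that grows linearly with time. To remove this growth, we compare two explanations. At each time, the difference of their faults turns out to be close to a near-critical value of one fixed smooth function. Such values fill a set of small measure. The difference is continuous in time, so it is confined to a short interval.

\begin{prop}[\textbf{Uniform Comparison}]\label{prop:sard}
Let $d=2(\bar n+rn_f)+n_\Omega$, suppose that $s>q_2+d$, and put
\begin{equation}\label{eq:gamma}
\gamma=1-\frac{d}{s-q_2}.
\end{equation}
Suppose that two explanations, marked by superscripts, satisfy $\|\cc^1(z^1(\tau))-\cc^2(z^2(\tau))\|\le\eps$ for all $\tau\in[t_0,t]$. Then
\[
\big\|\big(f^1(t)-f^1(t_0)\big)-\big(f^2(t)-f^2(t_0)\big)\big\|\le C\eps^\gamma .
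\]
\end{prop}
\emph{\textbf{Proof}}: See Appendix~\ref{ap:sard}.\hfill$\blacksquare$

\subsection{Fault Estimation without a Model}
\begin{thm}[\textbf{Model-Free Fault Estimator}]\label{thm:main}
Let Assumptions~\ref{as:reg}--\ref{as:rank} hold, let $q<K\le s$, and let $a\in(0,1]$. In parts 1 and 2, let $u$ be $(a,h)$-probing with $h\le t_0$, and put
\begin{equation}\label{eq:eps}
\eps=(ah)^{-q}\,(N+Mh^r+h^K).
\end{equation}
\begin{enumerate}[label=\arabic*.]
\item \emph{Robustness.} For $t\ge t_0$, the estimator \eqref{eq:est} satisfies
\[
\|\hat\delta_1(t)-\dot f(t)\|\le C\eps,\qquad\|e_f(t)\|\le C\eps\,(t-t_0).
\]
\item \emph{No drift.} If $s>q_2+d$, then every consistent estimator satisfies
\[
\sup_{t\ge t_0}\|e_f(t)\|\le C\eps^\gamma ,
\]
with $d$ and $\gamma$ as in Proposition~\ref{prop:sard}.
\item \emph{Exactness.} Let $N=0$, and suppose that $r>q$ or $M=0$. There is a continuous probe of amplitude at most $a$, depending only on $a,l,q,K$, with the following property. If it is added to any Lipschitz nominal input bounded by $R-1$, then a causal estimator achieves $e_f(t)=0$ for all $t\ge t_0$. This estimator is a limit of estimators of the form \eqref{eq:est}.
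\end{enumerate}
\end{thm}
\emph{\textbf{Proof}}: Proposition~\ref{prop:coef} gives $\|\hat\cc(t)-\cc(z(t))\|\le C\eps$ for $t\ge t_0$. The function $\hat\delta_1$ is continuous, so part 1 follows from Proposition~\ref{prop:rate} and integration.

The estimate $\hat\cc$ depends only on the data, and Proposition~\ref{prop:coef} applies to every explanation. The coefficients of any two explanations therefore differ by at most $C\eps$ on $[t_0,t]$. Part 2 follows from Proposition~\ref{prop:sard}.

For part 3, let $a_j=a2^{-j^2}$ and $h_j=a_j^{q+1}$, and use the probe $\sum_{j\ge1}a_j\pi(2t/h_j)$. Let $L_v$ be the Lipschitz constant of the nominal input. The signal $u(t)-a_j\pi(2t/h_j)$ is bounded by $R$. Over a time $h_j$ it varies by at most
\[
h_j\Big(L_v+C\sum_{i<j}a_i^{-q}\Big)+2\sum_{i>j}a_i=o(a_j).
\]
So $u$ is $(a_j,h_j)$-probing for all large $j$. The corresponding value of \eqref{eq:eps} is at most $Ca_j^{-q}h_j=Ca_j$, which tends to zero. By part 1, the estimates converge to $f(t)-f(t_0)$.\hfill$\blacksquare$

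\begin{rem}[\textbf{Choice of the Window}]
Let $0<N+M\le1$, and suppose that the nominal input varies slowly enough for the window in question. The choice $h=(N+M)^{1/K}$ gives $\eps\le Ca^{-q}(N+M)^{1-q/K}$.

If $q<r\le s$, the mismatch $M$ need not be small. For $0<N\le1$, the choice $K=r$ and $h=N^{1/r}$ gives $\eps\le Ca^{-q}N^{1-q/r}$. Once $r>q$, the functions $\Omega$ and $\mathcal B$ do not depend on $r$. Suppose in this case that the plant and the fault have bounded derivatives of every order. Taking first $r$ and then $s$ large, part 2 gives an error $O(N^\theta)$, uniformly in time, for any prescribed $\theta<1$.
\end{rem}

\begin{rem}[\textbf{Common Channel}]\label{rem:channel}
For the plant \eqref{eq:grey}, the vector $\sum_w\Gamma_w\hat c_w$ estimates $(x,p)$ within $C\eps$. Subtracting $E\hat f$ from the increment of $p$ gives $\eta(x(t))-\eta(x(t_0))$ within $C(\eps+\|e_f(t)\|)$. The two terms of $p$ may therefore exchange roles: $\eta$ can be a state-dependent fault of unknown form, and $f$ a disturbance in the same channel. This is the case $B_f=B_\omega$ left open in \cite{source}, for time-invariant state-dependent faults and with probing allowed. If $r>q$, the disturbance may be larger than the fault and may occupy the same frequency band as the fault does in unprobed operation.
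\end{rem}

\subsection{Fundamental Limits}\label{sec:limits}
We now determine the price of not knowing the model. Consider the scalar plants
\begin{equation}\label{eq:normal}
x_1^{(n)}=\eta(x)+b(x)\big(u+f(t)\big),\qquad x=(x_1,\dot x_1,\dots,x_1^{(n-1)}),\qquad y=x_1+\nu,
\end{equation}
on $[0,2]$, with $n$ known. Fix $r,s\ge1$ and $R_0,R\ge4$. A \emph{scenario} consists of $\eta,b,f,\nu$ and an initial state such that:
\begin{itemize}
\item $x(t)$ stays in $[-R_0,R_0]^n$;
\item $\eta$ and $b$ obey the bounds of Assumption~\ref{as:reg}(b), and $b\ge1/R$;
\item $\|f\|_{W^{r,\infty}}\le R$ and $|\nu|\le N$.
\end{itemize}
A \emph{strategy} is any deterministic causal rule that selects an input with $|u|\le a$ from the measurements, gives a well-posed closed loop, and finally reports an estimate of $f(2)-f(1)$. Let $\mathcal E(a,N)$ be the infimum over strategies of the worst error over scenarios.

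\begin{thm}[\textbf{Minimax Error}]\label{thm:sharp}
Let $k=\min\{r,s\}$. There is $a_0>0$ such that, for $0<a\le a_0$ and $0<N\le1$,
\[
\mathcal E(a,N)\asymp
\begin{cases}
\min\big\{1,\ a^{-1}N^{(k-n)/(k+n)}\big\},&k>n,\\[1mm]
1,&k\le n.
\end{cases}
\]
The number $a_0$ and the implied constants depend only on $n,r,s,R_0,R$. Whenever the right side is smaller than $1$, this order is attained by \eqref{eq:est} with a periodic open-loop probe.
\end{thm}
\emph{\textbf{Proof}}: See Appendix~\ref{ap:sharp}.\hfill$\blacksquare$

For the known plant $x_1^{(n)}=u+f$, fault estimation is numerical differentiation, whose optimal error is of order $N^{r/(r+n)}$ \cite{levant,seeber}. For $s\ge r>n$, not knowing the model thus replaces $r$ by $r-n$ in the numerator of the exponent. Choosing the probe by feedback does not improve the order. The theorem also shows that a Lipschitz bound on the unknown dynamics is never enough for this class.

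\begin{rem}[\textbf{Role of Accessibility}]
Assumption~\ref{as:rank}(a) cannot simply be dropped. Let the plant be smooth, with $P=GB$ and $\omega=0$. Suppose that the strong accessibility distribution $\mathcal D$ of $(F,G)$ has constant rank near $x(t_0)$ and does not contain $F$ at that point. Since $\mathcal D$ is involutive and $[F,\mathcal D]\subseteq\mathcal D$, the field $F$ projects to a nonzero field on the local leaf space. Rectifying this field gives a function $\vartheta$ with $\partial_x\vartheta\,F=1$, $\partial_x\vartheta\,G=0$ and $\vartheta(x(t_0))=t_0$. Locally, $\vartheta(x(t))=t$ for every input, so the plant contains a clock. For any smooth $g$, the plant $(F-GB\,g\circ\vartheta,\ G,\ H-D\,g\circ\vartheta)$ with fault $f+g$ then gives the same output near $t_0$. No probe can distinguish the two plants.
\end{rem}

\begin{rem}[\textbf{Limitations}]\leavevmode
\begin{itemize}
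\item \textbf{Scope:} Boundedness of the trajectory is assumed. Two functions of time in one channel remain inseparable, as do two unknown functions of the state.
\item \textbf{Computation:} The number of regressors in \eqref{eq:est1} grows exponentially with $K$, and the constants have not been optimized. We give no algorithm for the selection made by a consistent estimator.
\item \textbf{Sharpness:} Optimality is proved only for \eqref{eq:normal} on a fixed horizon. We do not claim that the exponent \eqref{eq:gamma} or the condition $s>q_2+d$ is optimal.
\end{itemize}
\end{rem}

\section{Examples}\label{sec:example}
\subsection{First-Order Plant}
For $\dot x=\eta(x)+b(x)(u+f)$ and $Y=x$, we have
\[
c_0=\eta+bf,\qquad c_1=b,\qquad c_{10}=c_1(\eta'+b'f),\qquad c_{00}=c_0(\eta'+b'f)+c_1\dot f .
\]
Equation \eqref{eq:key} therefore gives
\[
\dot f=\frac{c_1c_{00}-c_0c_{10}}{c_1^{\,2}}
\]
for every $\eta$ and every nonvanishing $b$. The numerator is a determinant that vanishes for all time-invariant first-order plants.

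\subsection{Benchmark System}
The elastic-joint robot used in \cite{source}, with an actuator fault and no external torque, is
\begin{align*}
J_l\ddot q_l+F_l\dot q_l+k_s(q_l-q_m)+mgc\sin q_l&=0,\\
J_m\ddot q_m+F_m\dot q_m-k_s(q_l-q_m)&=k_\tau(u+f).
\end{align*}
An error in the stiffness $k_s$ enters the motor equation together with the fault. Solving the first equation for $q_m$ and substituting in the second gives \eqref{eq:normal} with $x_1=q_l$, $n=4$ and $b=k_sk_\tau/(J_lJ_m)$. Appendix~\ref{ap:sharp} verifies Assumptions~\ref{as:sig} and~\ref{as:rank} for such plants, with $q_1=q_2=4$, so Theorem~\ref{thm:main} applies along bounded trajectories.

In the setting of Theorem~\ref{thm:sharp}, the increment of a fault with $r\ge5$ bounded derivatives is recovered from the link angle alone, with error $O(a^{-1}N^{(r-4)/(r+4)})$. The estimator does not use the inertias, the stiffness, the amplifier gain, or the form of the friction and gravity terms.

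\section{Conclusion}\label{sec:conclusion}
For smooth plants with bounded trajectories that satisfy the accessibility and observability rank conditions, time invariance and a small probe can replace both the model and the healthy data in fault estimation. Only an additive constant remains undetermined, and with enough smoothness the error need not accumulate. For scalar plants in normal form, we found the exact smoothness threshold and the minimax order of the error. An efficient estimator with the time-uniform guarantee, and the optimal exponent on an infinite horizon, remain open.

\appendix
\section{Proof of Lemma~\ref{lem:classes}}\label{ap:classes}
(i) The fields $X_1,\dots,X_l$ commute with every $\partial_{\zeta_j}$. Since $P=GB$, the field $X_0$ satisfies
\begin{align*}
\partial_{\zeta_1}X_0\varphi&=X_0\partial_{\zeta_1}\varphi+[X_1\varphi\ \cdots\ X_l\varphi]B,\\
\partial_{\zeta_j}X_0\varphi&=X_0\partial_{\zeta_j}\varphi+\partial_{\zeta_{j-1}}\varphi\qquad(j\ge2).
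\end{align*}
Moreover, $\partial_{\zeta_1}Y=D$ and $\partial_{\zeta_j}Y=0$ for $j\ge2$. By induction on $|w|$, each $\partial_{\zeta_j}c_w$ is an affine function of the $c_{w'}$ with $|w'|\le|w|$, with coefficients determined by $B$ and $D$.

(ii) By the Smith form, a polynomial matrix with full column rank at every complex point has a polynomial left inverse. Let $q_2$ exceed the degree of this inverse. As functions of $z$, we have $(A-X_0)x+Sp=0$ and $C_yx+D_pp=Y$. Applying the left inverse with $X_0$ in place of $\lambda$ expresses $(x,p)$ as a known combination of the $X_0^jY$, $j\le q_2$. For $\Omega=(x,\eta(x)+E\zeta_1)$, the matrix $\partial_\zeta\Omega$ is a known constant, and
\[
\partial_x\Omega\,\xi+\partial_\zeta\Omega\,\delta=(\xi,\ \partial_x\eta\,\xi+E\delta_1).
\]
This gives Assumptions~\ref{as:sig} and~\ref{as:rank}(b).

Suppose that $\operatorname{im}S\subseteq\operatorname{im}B_u$. For a constant field $\xi$ in the $x$-directions, $\ad_{X_0}\xi=-A\xi-S\,\partial_x\eta\,\xi$. By induction, $\ad_{X_0}^kX_i$ is the $i$th column of $(-A)^kB_u$ plus a bounded combination of the columns of $A^jB_u$, $j<k$. Use these brackets for $k<n$. Then $\mathcal B$ is the Kalman matrix times a bounded block triangular matrix with diagonal blocks $\pm I$. This gives Assumption~\ref{as:rank}(a).

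\section{Proof of Lemma~\ref{lem:pattern}}\label{ap:pattern}
We allow inputs $W$ on intervals of any length and write $\Phi_e=\sum_{|w|<K}e_wJ_w[W]$. Let $J_w^{\sigma_1}$ denote the iterated integrals started at $\sigma_1$. Splitting the domain of integration at $\sigma_1$ gives Chen's identity
\[
J_w(\sigma)=\sum_{w=w'w''}J_{w'}(\sigma_1)\,J^{\sigma_1}_{w''}(\sigma).
\]
Hence
\begin{equation}\label{eq:restart}
\Phi_e=\sum_{|w|<K}e'_wJ_w^{\sigma_1}\quad\text{for }\sigma\ge\sigma_1,\qquad\text{and}\qquad e\ne0\ \Rightarrow\ e'\ne0 .
\end{equation}
The implication holds because $e'$ agrees with $e$ on the longest words for which $e_w\neq0$.

Let $\mathcal N(W)$ be the subspace of vectors $e$ for which $\Phi_e$ vanishes identically. Extending $W$ cannot enlarge it. Suppose that $W$ is defined on $[0,\sigma_1]$ and that $0\ne e\in\mathcal N(W)$. Choose $k$ such that $e'_w\ne0$ for some word of length $k$. Here $k\ge1$, because $e'_\emptyset=\Phi_e(\sigma_1)=0$. Append $k$ constant pieces with values $U^1,\dots,U^k$ and durations $\tau_1,\dots,\tau_k$. The final value of $\Phi_e$ is a polynomial in the durations. Its coefficient of $\tau_1\cdots\tau_k$ is
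\[
\sum_{i_1,\dots,i_k}e'_{i_1\cdots i_k}U^1_{i_1}\cdots U^k_{i_k},\qquad U_0^j:=1 .
\]
The vectors $(1,U)$, with $U$ zero or a coordinate unit vector, span $\R^{l+1}$. So some choice of such values makes this coefficient nonzero. Some positive durations then make the final value nonzero, which lowers $\dim\mathcal N(W)$. After finitely many steps, $\mathcal N(W)=\{0\}$.

Rescaling time multiplies each $J_w$ by a nonzero constant, so we may take the interval to be $[0,1]$. On uniformly bounded inputs, the Gram matrix of the $J_w[W]$ is Lipschitz in $W$ for the $\mathcal L_1$ norm. We may therefore replace $W$ by a smooth function supported in $(0,1)$, with norm at most $1$, and keep the Gram matrix nonsingular. Extend it periodically and set $\pi(\sigma)=W(-\sigma)$.

For every $\phi$, the input $\sigma\mapsto\pi(\phi-2\sigma)$ on $[0,1]$ contains a complete compressed copy of $W$. By \eqref{eq:restart}, its iterated integrals are linearly independent. Compactness in $\phi\in[0,1]$ gives a uniform lower bound on the Gram matrix. By the Lipschitz property, such a bound persists under small perturbations of the input.

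\section{Proof of Proposition~\ref{prop:coef}}\label{ap:coef}
(i) It suffices to treat one output component. Let $U(\sigma)=u(t-h\sigma)$. Then $I_w(t,t-h\sigma)=(-h)^{|w|}J_w[U](\sigma)$. Write $U=v(t)+aW$. The input $W$ satisfies the hypothesis of Lemma~\ref{lem:pattern} with $\phi=2t/h$. Moreover,
\[
(1,U)=T\,(1,W),\qquad T=\begin{bmatrix}1&0\\ v(t)&aI\end{bmatrix},\qquad\|T^{-1}\|\le C/a .
\]
By multilinearity, $(J_w[U])_{|w|=k}=T^{\otimes k}(J_w[W])_{|w|=k}$. Lemma~\ref{lem:pattern} thus gives, for every $e$,
\begin{equation}\label{eq:gram}
|e_w|\le Ca^{-|w|}h^{-|w|}\Big(\frac1h\int_{t-h}^t\Big|\sum_{|w'|<K}e_{w'}I_{w'}(t,\tau)\Big|^2d\tau\Big)^{1/2}.
\end{equation}
If $v=0$, then $T^{\otimes k}$ is diagonal with entries $a^{\#w}$, so \eqref{eq:gram} holds with $a^{-\#w}$ in place of $a^{-|w|}$.

In particular, the regressors are linearly independent. The function $\sum_w(\hat c_w-c_w)I_w$ is the orthogonal projection of the error in \eqref{eq:ulm} onto their span. Its root mean square is therefore at most $\Delta(t)$. Apply \eqref{eq:gram} with $e_w=\hat c_w-c_w$.

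(ii) For $|w|<K$, the function $c_w$ is $\mathcal C^1$, and
\[
c_w(z(\tau))=c_w(z(t))+\int_t^\tau\Big(\sum_{i=0}^lu_i\,c_{iw}(z)+\partial_xc_w(z)\,\omega+\partial_{\zeta_r}c_w(z)\,f^{(r)}\Big)d\tau' .
\]
Start from the empty word, and substitute this formula repeatedly into the terms $c_{iw}(z)$. This yields the right side of \eqref{eq:ulm} and three kinds of remainder.
\begin{itemize}
\item The $K$-fold integrals involving $c_w(z)$ with $|w|=K$ are bounded by $Ch^K$.
\item The $(|w|+1)$-fold integrals involving $\partial_xc_w\,\omega$ are bounded by $CN$.
\item The $(|w|+1)$-fold integrals involving $\partial_{\zeta_r}c_w\,f^{(r)}$ vanish unless $|w|+1\ge r$. They are therefore bounded by $CMh^r$.
\end{itemize}
Adding the measurement noise completes the proof.

\section{Proof of Proposition~\ref{prop:rate}}\label{ap:rate}
The pair $(\lambda^\star,\delta^\star)$ is bounded and satisfies \eqref{eq:key}. Since $\psi,Q,\Lambda$ are affine, the cost of this pair in \eqref{eq:est2} is at most $C\eps^2$. The minimizer therefore satisfies
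\[
\|(\hat\lambda,\hat\delta)\|\le C,\qquad\|\psi(\hat\cc)-Q(\hat\cc)\hat\lambda-\Lambda(\hat\cc)\hat\delta\|\le C\eps .
\]
By the first bound, we may replace $\hat\cc$ by $\cc$ in the second at the cost of a larger $C$. Subtracting \eqref{eq:key}, and using \eqref{eq:Q} and Assumption~\ref{as:sig}, we obtain
\[
\big\|\partial_x\Omega\,\mathcal B(\hat\lambda-\lambda^\star)+\partial_\zeta\Omega\,(\hat\delta-\delta^\star)\big\|\le C\eps .
\]
Assumption~\ref{as:rank}(b) now gives $\|\hat\delta_1-\dot f\|\le C\eps$.

\section{Proof of Proposition~\ref{prop:sard}}\label{ap:sard}
We use the following theorem of Yomdin \cite{yomdin,yc}. \emph{For all $d$ and $k$, there is a number $C(d,k)$ with the following property. Let $\Pi$ be a real polynomial of degree at most $k$ on $\R^d$, and let $\beta>0$. The values of $\Pi$ at those points of a ball of radius $\varrho$ where $\|\nabla\Pi\|\le\beta$ can be covered by $C(d,k)$ intervals of length $\beta\varrho$.} The next lemma is a standard consequence, which we derive in the form needed here.

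\begin{lem}[\textbf{Near-Critical Values}]\label{lem:sard}
Let $L$ be a real $\mathcal C^k$ function on a box of dimension at most $d<k$, and let $0<\eps\le1$. The set of real numbers within $\eps$ of some value $L(\xi)$ with $\|\nabla L(\xi)\|\le\eps$ has measure at most $C\eps^{1-d/k}$. Here $C$ depends only on $d$, $k$, the size of the box, and a bound on the $\mathcal C^k$ norm of $L$.
\end{lem}
\emph{\textbf{Proof}}: Let $\varrho=\eps^{1/k}$, and divide the box into at most $C\varrho^{-d}$ boxes of diameter at most $\varrho$. On each of them, a Taylor polynomial $\Pi$ of degree $k-1$ satisfies $|L-\Pi|\le C\varrho^k$ and $\|\nabla L-\nabla\Pi\|\le C\varrho^{k-1}$. Where $\|\nabla L\|\le\eps$, we thus have $\|\nabla\Pi\|\le C\varrho^{k-1}$. By Yomdin's theorem, each small box contributes at most $C$ intervals of length $C\varrho^k=C\eps$. Summing over the boxes gives the claim.\hfill$\blacksquare$

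Fix a coordinate unit vector $\ell\in\R^{n_f}$ and define the Lagrangian
\[
L(z^1,z^2,\mu)=\ell^\top(\zeta_1^1-\zeta_1^2)-\mu^\top\big(\Omega^1(z^1)-\Omega^2(z^2)\big).
\]
Its domain is the box on which the state coordinates are bounded by $R_0$, and the coordinates of $\zeta^1,\zeta^2,\mu$ are bounded by $R$. This box has dimension at most $d$. The function $L$ does not depend on time, and its $\mathcal C^{s-q_2}$ norm is at most $C$.

Fix $\tau\in[t_0,t]$ and evaluate all quantities at $z^1(\tau)$ and $z^2(\tau)$. By Assumption~\ref{as:rank}(b) for the first explanation, the functional $(\xi,\delta)\mapsto\ell^\top\delta_1$ factors through the differential of $\Omega^1$, with a factor of norm at most $R$. So there is a vector $\mu$ with $\|\mu\|\le R$ and
\[
\mu^\top\partial_x\Omega^1=0,\qquad\mu^\top\Lambda(\cc^1)=[\,\ell^\top\ 0\ \cdots\ 0\,].
\]
At the point $(z^1(\tau),z^2(\tau),\mu)$, we then have
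\[
\partial_{z^1}L=0,\qquad
\partial_{\zeta^2}L=\mu^\top\big(\Lambda(\cc^2)-\Lambda(\cc^1)\big),\qquad
\partial_\mu L=(\Omega^2-\Omega^1)^\top .
\]
The last two expressions have norm at most $C\eps$. For the remaining derivative, note that $\mu^\top Q(\cc^1)=\mu^\top\partial_x\Omega^1\,\mathcal B^1=0$. Hence
\[
(\partial_{x^2}L)\,\mathcal B^2=\mu^\top Q(\cc^2)=\mu^\top\big(Q(\cc^2)-Q(\cc^1)\big).
\]
Assumption~\ref{as:rank}(a) for the second explanation gives $\|\partial_{x^2}L\|\le C\eps$. Thus $\|\nabla L\|\le C\eps$ at this point. Moreover, the value of $L$ there is within $C\eps$ of
\[
\varphi(\tau):=\ell^\top\big(f^1(\tau)-f^2(\tau)\big).
\]

If $C\eps>1$, the proposition follows from $\|f^i\|\le R$. Otherwise, Lemma~\ref{lem:sard} shows that $\varphi([t_0,t])$ has measure at most $C\eps^\gamma$. Since $\varphi$ is continuous, this set is an interval, and so $|\varphi(t)-\varphi(t_0)|\le C\eps^\gamma$. Applying this to each $\ell$ completes the proof.

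\section{Proof of Theorem~\ref{thm:sharp}}\label{ap:sharp}
\subsection*{Upper bound}
The estimate $0$ has error at most $2R$. It remains to treat $k>n$, in which case $r\ge2$. Take $v=0$, $K=n+k$ and $h=N^{1/K}$.

For $|w|<n$, the coefficient $c_w$ is a state coordinate or zero. For $|w|=n$, it is $\eta+b\zeta_1$, $b$, or zero. Hence, for $|w|=n+j$ with $0\le j\le k$, it is $\mathcal C^{s-j}$ and does not depend on $\zeta_i$ for $i>j+1$. The expansion in Appendix~\ref{ap:coef} is therefore valid up to order $K$, although $K$ may exceed $s$. Its terms containing $f^{(r)}$ vanish unless $|w|+1\ge n+r\ge K$. Consequently,
\[
\Delta(t)\le C(N+h^K)\le CN .
\]

Take $\Omega=(Y,X_0Y,\dots,X_0^nY)=(x,\eta+b\zeta_1)$ and the brackets $\ad_{X_0}^jX_1$, $j<n$. The function $\Omega$ and the vector fields are $\mathcal C^s$ with $s>n$, so \eqref{eq:Q} holds. The only nonzero entry of $\partial_\zeta\Omega$ is $b=X_1X_0^{n-1}Y$, in the column of $\zeta_1$. This gives Assumption~\ref{as:sig}. Since $\Omega$ contains $x$ and $b\ge1/R$, it also gives Assumption~\ref{as:rank}(b), with $C$ in place of $R$. By induction,
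\[
\ad_{X_0}^jX_1=(-1)^jb\,\partial_{x_{n-j}}+\sum_{i>n-j}\alpha_{ij}\,\partial_{x_i}
\]
with bounded $\alpha_{ij}$. This triangular form gives Assumption~\ref{as:rank}(a), again with $C$ in place of $R$. Thus \eqref{eq:key} and the proof of Proposition~\ref{prop:rate} apply unchanged.

Every word in $\psi,Q,\Lambda$ satisfies $|w|\le2n<K$ and $\#w\le1$. By Proposition~\ref{prop:coef}(i), its coefficient is estimated on $[1,2]$ within $C\eps$, where
\[
\eps:=a^{-1}h^{-2n}N=a^{-1}N^{(k-n)/(k+n)} .
\]
With this weight and $t_0=1$, the estimator \eqref{eq:est} has error at most $C\eps$ at $t=2$.

\subsection*{Lower bound}
We need a smooth approximation whose error becomes much smaller after $n$ integrations.

\begin{lem}[\textbf{Moment Matching}]\label{lem:moment}
Let $\chi:[0,2]\to\R$ be Lipschitz with $1/2\le\dot\chi\le2$. Let $g$ be defined on $\chi([0,2])$, with $\|g-\id\|_{W^{n,\infty}}\le C_1a$, and let $1/h$ be a positive integer. There is a smooth function $\tilde g:\R\to\R$ such that
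\begin{equation}\label{eq:smooth}
|(\tilde g-\id)^{(j)}|\le Ca\max\{1,h^{n-j}\},\qquad0\le j\le k,
\end{equation}
and such that the $n$-fold integral $Z$ from $0$ of $(\tilde g-g)\circ\chi$ satisfies $|Z^{(j)}|\le Cah^{2n-j}$ on $[0,2]$ for $0\le j<n$. Here $C$ depends only on $n,k,C_1$.
\end{lem}
\emph{\textbf{Proof}}: Extend $g-\id$ to $\R$ with $W^{n,\infty}$ norm at most $Ca$. Convolve it at scale $h$ with a smooth compactly supported kernel that reproduces polynomials of degree less than $n$, and add $\id$. The result $g_0$ satisfies \eqref{eq:smooth} and $|g_0-g|\le Cah^n$.

Consider a cell $[t_*,t_*+h]$ of the uniform partition of $[0,2]$. Fix a smooth nonzero bump $\beta\ge0$ supported in $[-1,1]$, and put
\[
t_i=t_*+(i-\tfrac12)h/n,\qquad\beta_i(\xi)=\beta\big(8n(\xi-\chi(t_i))/h\big),\qquad1\le i\le n .
\]
Then $\beta_i\circ\chi$ is supported within $h/(4n)$ of $t_i$, and its integral lies between $h/C$ and $Ch$. Consider the $n\times n$ matrix with entries
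\[
\frac1h\int\beta_i(\chi(t))\Big(\frac{t-t_*}{h}\Big)^jdt,\qquad1\le i\le n,\quad0\le j<n .
\]
Its entries are bounded. By multilinearity, its determinant is an integral of Vandermonde determinants whose nodes are ordered and separated by at least $1/(2n)$. The determinant is therefore at least $1/C$.

Hence we can add to $g_0$ a combination of the $\beta_i$, with coefficients at most $Cah^n$, so that $(\tilde g-g)\circ\chi$ is orthogonal on the cell to all polynomials of degree less than $n$. Do this on every cell. The corrections have disjoint supports, so \eqref{eq:smooth} and $|\tilde g-g|\le Cah^n$ hold. In the formula
\[
Z^{(j)}(t)=\int_0^t\frac{(t-\tau)^{n-1-j}}{(n-1-j)!}\,(\tilde g-g)(\chi(\tau))\,d\tau,
\]
complete cells contribute zero. The last partial cell contributes at most $Cah^{2n-j}$.\hfill$\blacksquare$

Fix a strategy. In the \emph{reference scenario}, let $b=1$, $f=0$, $\nu=0$ and $\eta=\eta_0$, where $\eta_0=1$ for $n=1$ and $\eta_0=0$ for $n\ge2$. Choose the initial state so that the output would equal $t$ for $u=0$. Let $u$ and $y_1$ be the input and output that result from the strategy in this scenario. Then $y_1-\id$ is the $n$-fold integral of $u$, so $\|y_1-\id\|_{W^{n,\infty}}\le Ca$. For small $a_0$, it follows that $1/2\le\dot y_1\le2$ and that the state stays in $[-3,3]^n$. Differentiating the inverse function also gives $\|y_1^{-1}-\id\|_{W^{n,\infty}}\le Ca$.

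For $\theta\in(0,1]$, define a \emph{second scenario} with $b=1$, the same initial state, and the same input $u$.
\begin{itemize}
\item If $k=r$, apply Lemma~\ref{lem:moment} with $\chi=\id$ and $g=y_1$. Set $\eta=\eta_0-\theta x_1$ and $f=\theta\tilde g$.
\item If $k=s<r$, apply it with $\chi=y_1$ and $g=y_1^{-1}$. Set $\eta=\eta_0+\theta\tilde g(x_1)$ and $f(t)=-\theta t$.
\end{itemize}
For small $a_0$, both cases give $|f(2)-f(1)|\ge\theta/2$.

Let $y_2$ be the noise-free output of the second scenario, and let $e=y_2-y_1$. In both cases,
\[
e^{(n)}=\theta\alpha(t)\,e+\theta Z^{(n)}
\]
with zero initial conditions. Here $\alpha=-1$ in the first case, and $\alpha$ is a difference quotient of $\tilde g$ in the second. So $|\alpha|\le C$. Integrating $n$ times and applying Gronwall's inequality gives
\[
|e|\le C\theta ah^{2n},\qquad|e^{(j)}|\le Ca\quad(j<n).
\]
For small $a_0$, the second state therefore stays in $[-4,4]^n$. Choose the noise $\nu=-e$. By \eqref{eq:smooth}, there is a constant $\theta_0>0$ such that the second scenario meets all the required bounds whenever
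\begin{equation}\label{eq:adm}
\theta\le\theta_0,\qquad\theta ah^{n-k}\le\theta_0,\qquad\theta ah^{2n}\le\theta_0N .
\end{equation}
The measured output is $y_1$ in both scenarios. The strategy therefore applies the same input and reports the same number in both. In one of them, its error is at least $\theta/4$.

If $k\le n$, then \eqref{eq:adm} holds with $\theta=\theta_0$ and $h$ sufficiently small. If $k>n$, choose $h$ between $\frac12N^{1/(k+n)}$ and $N^{1/(k+n)}$ with $1/h$ an integer. Then \eqref{eq:adm} holds with $\theta=\theta_0\min\{1,h^{k-n}/a\}$. These choices give the stated lower bounds.

\end{document}
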